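\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftarget}{f_{\mathrm{target}}}
\newcommand{\ele}{\underline{\ell}}
\newcommand{\uu}{\underline{u}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the optimal complexity of high-order coordinate descent
algorithms for smooth nonconvex box-constrained minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate descent with regularized models of order $p$ is known to reach
first-order $\eps$-stationarity in all the variables within
$O(\eps^{-(p+1)})$ iterations. Other coordinate descent methods achieve
$O(\eps^{-2})$. This work presents a method for box-constrained problems
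that needs $O(\eps^{-(3p+1)/(2p)}\log^2(1/\eps))$ iterations and
evaluations when the derivatives of orders $1$ and $p$ are Lipschitz. Every
step is feasible, changes one variable, and satisfies the usual sufficient
descent condition of order $p+1$. The exponent is $7/4$ for $p=2$ and
decreases to $3/2$ as $p$ grows. It is optimal for every $p$: on a problem
with three variables, any sequence of such steps needs
$\Omega(\eps^{-(3p+1)/(2p)})$ iterations. The constant in the upper bound
depends on the number of variables, and work done on the models is not
counted.
\end{abstract}

\section{Introduction}\label{introduction}

Coordinate descent (CD) methods reduce a function by changing a few
variables at a time; see \cite{wright} for a survey. We study them for the
problem
\begin{equation}\label{problem}
\mbox{Minimize } f(x) \mbox{ subject to }
x\in\Omega=\{x\in\R^n \mid \ell\le x\le u\},
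\end{equation}
where $\ell<u$. Given blocks $I_k\subseteq\{1,\dots,n\}$, an integer
$p\ge1$, and $\alpha>0$, the iterates are required to satisfy
\begin{equation}\label{block}
x^{k+1}\in\Omega,\qquad x^{k+1}_i=x^k_i \mbox{ for all } i\notin I_k,
\end{equation}
and
\begin{equation}\label{descent}
f(x^{k+1})\le f(x^k)-\alpha\|x^{k+1}-x^k\|^{p+1}.
\end{equation}
Condition (\ref{descent}) excludes the cycling discovered by Powell
\cite{powell}. A point $x$ is $\eps$-stationary if
$\|g_\Omega(x)\|_\infty\le\eps$, where
$g_\Omega(x)=\Pi_\Omega(x-\nabla f(x))-x$ and $\Pi_\Omega$ is the
projection onto $\Omega$.

Amaral, Andreani, Birgin, Marcondes, and Mart\'{\i}nez \cite{aabmm}
generated such sequences with regularized models of order $p$. Their main
complexity result \cite[Theorem~5.8]{aabmm} gives an $\eps$-stationary
point in $O(\eps^{-(p+1)})$ iterations. This bound deteriorates as $p$
grows, in contrast with the bound $O(\eps^{-(p+1)/p})$ for methods that
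move all the variables together \cite{bgmst}. Its best case, $p=1$, has the
order $\eps^{-2}$ of gradient-based CD methods \cite{bt,cswd}. For
unconstrained problems and $p=2$, Cristofari \cite{cristofari} reduced
$\eps^{-3}$ to $\eps^{-2}$ by choosing the blocks greedily. Zhao, Lucchi,
and Doikov \cite{zld} obtained rates for random blocks that approach the
rate of cubic regularization as the block size approaches $n$. We know of
no earlier bound of order smaller than $\eps^{-2}$ for descent along single
coordinates on general smooth nonconvex functions.

We show that the right exponent is
\[
\frac{3p+1}{2p}=\frac32+\frac1{2p}.
\]
Theorem~\ref{upper} attains it, up to a squared logarithm, for every
essentially cyclic sequence of blocks. The algorithm uses only values and
first derivatives of $f$ restricted to the current block, and it needs no
Lipschitz constant. Theorem~\ref{lower} shows that, with three or more
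disjoint blocks, no sequence satisfying (\ref{block}) and (\ref{descent})
has a smaller exponent, even if it is built with full knowledge of $f$.

The values $7/4$ and $5/3$, which correspond to $p=2$ and $p=3$, are also
the exponents of accelerated full-gradient methods for unconstrained
problems \cite{cdhs}. Hamaguchi, Marumo, and Takeda \cite{hmt} proved that,
under general convex constraints, deterministic first-order methods admit
no dimension-free improvement on $\eps^{-2}$. Our constant depends on $n$.

Several ingredients are borrowed. The gain comes from stepping past the
minimizer along a coordinate, as in over-relaxation \cite{young}. We prove
that suitable steps exist by a volume-growth argument, suggested by the
square-root relation between distance and diffusion time for reversible
random walks \cite{am,carne}. The geometry of the models is handled with
Mostowski's Lipschitz stratifications \cite{mostowski,parusinski}, in the
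uniform version of Halupczok and Yin \cite{hy}. The models are corrected by
the center-of-gravity method \cite{levin,newman}. Hinder \cite{hinder} used
cutting planes for nonconvex minimization in the space of the variables;
here they act in the space of the models.

Section~\ref{background} collects the geometric tools.
Section~\ref{paths} shows that a polynomial can be decreased on a box by a
short sequence of coordinate steps. The algorithm is defined in
Section~\ref{algorithm}, and the two complexity bounds are proved in
Section~\ref{complexity}. Section~\ref{discussion} examines their meaning
and limits, and Section~\ref{conclusions} concludes.

\medskip\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the
norms it induces, $e_i$ for the canonical vectors, and $|S|$ for the volume
of a set $S$. In Sections~\ref{background} and~\ref{paths}, a
\emph{constant} is a positive number that depends only on $n$ and $p$, and
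the constant $C$ may change from line to line.

\section{Background on semialgebraic geometry}\label{background}

By a \emph{pair} $(P,Q)$ we mean a polynomial $P$ on $\R^n$ of degree at
most $p$ and a box $Q=\{x \mid \ele\le x\le\uu\}\subseteq[-1,1]^n$ with
$\ele<\uu$. Its truncated epigraph is
\[
E=\{(x,z)\in Q\times\R \mid P(x)\le z\le 1+\max\nolimits_Q P\}.
\]
These sets are compact and have dimension $n+1$. They form a semialgebraic
family, parametrized by $\ele$, $\uu$, and the coefficients of $P$. It is
essential below that no constant depends on these parameters. The first
theorem is \cite[Theorem~1.3.5]{hy} applied to this family, with $c=2$ in
\cite[Definitions~1.2.3 and~1.3.3(1)]{hy}.

\begin{teo}\label{strat}
There are a constant $C$ and semialgebraic families of closed sets
$\emptyset=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^{n+1}=E$ with the
following properties. Each $\mathring X^j=X^j\setminus X^{j-1}$ is empty or
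a $C^1$ manifold of dimension $j$. For $q\in\mathring X^j$, let $\pi_q$ be
the orthogonal projection onto the tangent space of $\mathring X^j$ at $q$.
Let $m\ge0$, $j_0>\dots>j_m\ge1$, $q_l\in\mathring X^{j_l}$, and
$d_i=\dist(q_0,X^i)$. Suppose that $\|q_0-q_l\|<2d_{j_l}$ for $l\ge1$ and
that, for $j_m\le i<j_0$, the inequality $d_{i-1}\ge8d_i$ holds exactly
when $i\in\{j_1,\dots,j_m\}$. Then
\begin{equation}\label{m1}
\|(I-\pi_{q_0})\pi_{q_1}\cdots\pi_{q_m}\|\le C\|q_0-q_1\|/d_{j_m-1}
\quad\mbox{if } m\ge1,
\end{equation}
and, for all $q'\in\mathring X^{j_0}$ with $\|q_0-q'\|\le d_{j_0-1}/4$,
\begin{equation}\label{m2}
\|(\pi_{q_0}-\pi_{q'})\pi_{q_1}\cdots\pi_{q_m}\|
\le C\|q_0-q'\|/d_{j_m-1}.
\end{equation}
\end{teo}

The functions $x_i-\ele_i$, $\uu_i-x_i$, and $z-P(x)$ are nonnegative on
$E$. At a zero of one of them, its differential therefore vanishes on the
tangent space. Thus a vector $(v,w)\in\R^n\times\R$ tangent to
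$\mathring X^j$ at $(x,z)$ satisfies
\begin{equation}\label{tangent}
v_i=0 \ \mbox{ if } x_i\in\{\ele_i,\uu_i\},\qquad
w=\nabla P(x)^Tv \ \mbox{ if } z=P(x).
\end{equation}
In particular, the graph of $P$ over $Q$ lies in $X^n$, and its points over
the vertices of $Q$ lie in $X^0$. Hence $X^0\ne\emptyset$.

The second theorem is the quasi-convex decomposition with parameters of
Kurdyka and Parusi\'nski \cite{kp}.

\begin{teo}\label{arcs}
For every semialgebraic family of subsets of $\R^{n+1}$ there are numbers
$N$ and $W\ge1$ such that each member of the family is a union of at most
$N$ pieces with the following property. Any two points $q,q'$ of a piece
are joined within that piece by a piecewise $C^1$ arc of length at most
$W\|q-q'\|$.
\end{teo}

We call $V:\R^{n+1}\to\R^{n+1}$ a \emph{tangent field} if
$\pi_qV(q)=V(q)$ for all $q\in E$. The next result is a case of the
classical extension property of Lipschitz stratifications
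\cite{mostowski,parusinski}. We include the argument to show that its
constant is uniform.

\begin{teo}\label{field}
There is a constant $C_0\ge1$ such that, if $k\ge1$ and $\xi$ is a unit
vector tangent to $\mathring X^k$ at $q_*$, then some tangent field with
Lipschitz constant $C_0/\dist(q_*,X^{k-1})$ takes the value $\xi$ at $q_*$.
\end{teo}

\begin{pro}
We claim that, if $j\ge1$, $V$ is $\Lambda$-Lipschitz, and
$U(q)=(I-\pi_q)V(q)$ vanishes on $X^{j-1}$, then $U$ is
$C\Lambda$-Lipschitz on $X^j$. Given the claim, start from
$V(q)=\xi\dist(q,X^{k-1})/\dist(q_*,X^{k-1})$. For $j=k,\dots,n+1$, replace
$V$ by a Kirszbraun extension of the restriction of $V-U$ to $X^j$. The
value at $q_*$ never changes, and the last field is the required one.

To prove the claim, take $q_0\in\mathring X^j$ and set $j_0=j$ and
$d_i=\dist(q_0,X^i)$. Let $j_1>\dots>j_m$ be the indices
$i\in\{1,\dots,j-1\}$ with $d_{i-1}\ge8d_i$, and let $j_{m+1}=0$. For
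$l\ge1$, let $q_l$ be a point of $X^{j_l}$ nearest to $q_0$. Then
$q_l\in\mathring X^{j_l}$, and Theorem~\ref{strat} applies to
$q_0,\dots,q_l$ for each $l\le m$. Moreover,
\[
\|q_l-q_{l+1}\|\le2d_{j_{l+1}}\le2\cdot8^n d_{j_l-1}
\quad\mbox{for } 0\le l\le m.
\]
Since $V(q_{m+1})=0$ and $\pi_{q_l}V(q_l)=V(q_l)$ for $l\ge1$,
\[
V(q_0)=\sum_{l=0}^m\pi_{q_1}\cdots\pi_{q_l}\,[V(q_l)-V(q_{l+1})].
\]
Apply (\ref{m1}) to the terms with $l\ge1$ and bound the first term
directly. This gives $\|U(q_0)\|\le C\Lambda\dist(q_0,X^{j-1})$.

Now let $q'\in X^j$. If $\|q_0-q'\|>d_{j-1}/4$, the last estimate at $q_0$
and at $q'$ gives $\|U(q_0)-U(q')\|\le C\Lambda\|q_0-q'\|$. Otherwise
$q'\in\mathring X^j$, and (\ref{m2}) applied to each term gives
$\|(\pi_{q_0}-\pi_{q'})V(q_0)\|\le C\Lambda\|q_0-q'\|$. The claim then
follows from
$U(q_0)-U(q')=(I-\pi_{q'})[V(q_0)-V(q')]-(\pi_{q_0}-\pi_{q'})V(q_0)$.
\end{pro}

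\section{Coordinate paths for polynomials with box constraints}
\label{paths}

Throughout this section, $(P,Q)$ is a pair and $K\ge2$ satisfies
\begin{equation}\label{hess}
\|\nabla^2P(x)\|\le K \mbox{ for all } x\in Q.
\end{equation}

\begin{defi}\label{defpath}
An \emph{$\eta$-move} goes from $y\in Q$ to a point $y'\in Q$ that differs
from $y$ in at most one coordinate and satisfies
$P(y')\le P(y)-\eta\|y'-y\|$. An \emph{$\eta$-path} is a finite succession
of $\eta$-moves. Its \emph{decrease} is the initial value of $P$ minus the
final one. A point $y\in Q$ is \emph{critical} if
$y-\mathrm{sign}(\partial_iP(y))\,e_i/K\notin Q$ for every $i$ with
$|\partial_iP(y)|>1$.
\end{defi}

At a noncritical point, a step of length $1/K$ along a suitable coordinate
is a $\frac12$-move with decrease at least $1/(2K)$. We call it a
\emph{basic move}. Thus $O(K)$ basic moves reach a critical point or
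decrease $P$ by one. Our aim is to replace $O(K)$ by $O(\sqrt K\log K)$.
In the first two theorems we also assume that
\begin{equation}\label{grad}
\|\nabla P(x)\|\le3nK \mbox{ for all } x\in Q.
\end{equation}

The following theorem is the source of the square root. The set of
reachable points cannot grow quickly in volume for long. When it nearly
stops growing, the partial derivatives of $P$ nearly average to zero on it.
This is impossible if $P$ increases along a slowly varying tangent field.

\begin{teo}\label{volume}
Assume (\ref{hess}) and (\ref{grad}). Let $\bar x\in Q$,
$\bar q=(\bar x,P(\bar x))$, $0<\eta\le1/4$, and $1/K\le h\le1$. Suppose
that $V=(v,w)$ is a $\Lambda$-Lipschitz tangent field with
\[
\Lambda h\le\eta^2,\qquad \|V(\bar q)\|\le2,\qquad w(\bar q)\ge30n\eta.
\]
Then some $\eta$-path from $\bar x$ has decrease at least $h$ and at most
$C\eta^{-1}\sqrt{Kh}\,\log(K/\eta)$ moves.
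\end{teo}

\begin{pro}
After a vertical translation, $P(\bar x)=0$. Define
\[
\tau=\frac{\eta h}{3nK},\qquad \mu=\frac{\tau}{2\sqrt n},\qquad
\kappa=\frac{\eta}{\sqrt{Kh}},\qquad
T=\left\lceil\frac{n\log(1/\mu)}{\log(1+\kappa)}\right\rceil.
\]
Then $\kappa\le1/4$ and $T+1\le C\eta^{-1}\sqrt{Kh}\log(K/\eta)$. Let
$S_0=\bar x+\mu(Q-\bar x)\subseteq Q$. Its points are within $\tau$ of
$\bar x$, so $P\le h$ on $S_0$. Let $S_k$ be the set of endpoints of the
$2\eta$-paths that start in $S_0$ and have at most $k$ moves. These sets
are nested, compact, and semialgebraic.

It suffices to find a point of $S_{T+1}$ at which $P\le-2h$. To see this,
let the corresponding path start at $x'\in S_0$, and apply
$\Theta(y)=\Pi_Q(y+\bar x-x')$ to its vertices. The map $\Theta$ acts
separately and monotonically on each coordinate, displaces points of $Q$ by
at most $\tau$, and sends $x'$ to $\bar x$. A nonzero step in a direction
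$d=\pm e_i$ is a $2\eta$-move exactly when the mean of $d^T\nabla P$ over
the step is at most $-2\eta$. Its image is either a null step or a step in
the same direction, over which this mean differs by at most
$K\tau\le\eta$. The image is therefore an $\eta$-path from $\bar x$. By
(\ref{grad}), its final value is at most $-2h+3nK\tau\le-h$.

Suppose then, for a contradiction, that
\begin{equation}\label{slab}
-2h<P\le h \mbox{ on } S_{T+1}.
\end{equation}
Every $y\in S_{T+1}$ satisfies
$\|y-\bar x\|\le\tau+3h/(2\eta)\le2h/\eta$. Hence, if $|z|\le2h$, we have
$\|(y,z)-\bar q\|\le3h/\eta$ and $\|V(y,z)-V(\bar q)\|\le3\eta$. In
particular,
\begin{equation}\label{near}
|v_i(y,z)|\le3 \quad\mbox{and}\quad w(y,z)\ge27n\eta.
\end{equation}
Put $\psi_i(y)=v_i(y,P(y))\,\partial_iP(y)$. By (\ref{tangent}) and
(\ref{near}),
\begin{equation}\label{sumpsi}
\psi_1+\dots+\psi_n\ge27n\eta \mbox{ on } S_{T+1}.
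\end{equation}

We first show that
\begin{equation}\label{pointwise}
|\psi_i|\le9\sqrt{Kh} \mbox{ on } S_T.
\end{equation}
Let $y\in S_T$ and $\gamma=|\partial_iP(y)|$. By (\ref{near}), we may
assume that $\gamma\ge3\sqrt{Kh}\ge3$. Let $d=\pm e_i$ be the descent
direction and $t_0=6h/\gamma$, so that $t_0\le\gamma/K$. If
$0\le t\le t_0$ and $y+td\in Q$, then $P(y+td)\le P(y)-\gamma t/2$, and
the step is a $2\eta$-move. For $t=t_0$ this would violate (\ref{slab}).
Hence the $i$th coordinate reaches a bound at some $t<t_0$. The point
$(y+td,P(y))$ lies in $E$, so $v_i$ vanishes there by (\ref{tangent}).
Therefore $|\psi_i(y)|\le\Lambda t_0\gamma=6\Lambda h\le1$, which proves
(\ref{pointwise}).

Since $|S_0|=\mu^n|Q|$ and $(1+\kappa)^T\mu^n\ge1$, there is $k<T$ with
$|S_{k+1}|\le(1+\kappa)|S_k|$. Write $S=S_k$, and let $S^i$ be the set of
points reached from $S$ by one $2\eta$-move, possibly null, in the $i$th
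coordinate. Then $S\subseteq S^i\subseteq S_{k+1}$. Two successive
$2\eta$-moves in the same coordinate combine into one. Thus no
$2\eta$-move in the $i$th coordinate leaves $S^i$.

Fix a line parallel to $e_i$, parametrized by its $i$th coordinate $t$. It
meets $S^i$ in finitely many disjoint closed intervals. We claim that each
of them, say $[a,b]$, satisfies
\begin{equation}\label{line}
\left|\int_a^b\psi_i\,dt\right|\le7\eta(b-a).
\end{equation}
Write $\varphi(t)$ and $\omega(t,z)$ for $P$ and $v_i$ over this line, and
let $\Phi(t,z)=\int_0^z\omega(t,\zeta)\,d\zeta$. For $|z|\le2h$, the
function $\Phi(\cdot,z)$ is $2\Lambda h$-Lipschitz. So the derivative of
the Lipschitz function $\Phi(t,\varphi(t))$ differs from $\psi_i$ by at
most $2\Lambda h$ almost everywhere in $[a,b]$. Assume that
$\varphi(b)\le\varphi(a)$; in the other case, exchange the roles of the
endpoints. Integrating, and comparing $\Phi(a,\varphi(a))$ with
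$\Phi(b,\varphi(a))$, we obtain
\[
\left|\int_a^b\psi_i\,dt\right|\le4\Lambda h(b-a)
+\left|\int_{\varphi(b)}^{\varphi(a)}\omega(b,\zeta)\,d\zeta\right|.
\]
If $b=\uu_i$, the last integrand vanishes by (\ref{tangent}). If
$b<\uu_i$, then $\varphi(a)-\varphi(b)\le2\eta(b-a)$. Otherwise all the
points slightly to the right of $b$ would be reached from $a$ by a
$2\eta$-move and would belong to $S^i$. By (\ref{near}), the last term is
then at most $6\eta(b-a)$. Since $4\Lambda h\le\eta$, (\ref{line}) follows.

Fubini's theorem, (\ref{line}), and (\ref{pointwise}) now give
\[
\int_S\psi_i\le7\eta|S^i|+9\sqrt{Kh}\,|S^i\setminus S|
\le14\eta|S|+9\eta|S|=23\eta|S|.
\]
As $|S|>0$, summing over $i$ contradicts (\ref{sumpsi}).
\end{pro}

The next theorem finds a field for Theorem~\ref{volume} at an appropriate
scale. It also provides a bounded number of functions that record the
progress made.

\begin{teo}\label{round}
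There are constants $N_0$, $C$, and $c,\eta_0\le1$ with the following
property. Under (\ref{hess}) and (\ref{grad}), there are functions
$H_1,\dots,H_N:Q\to\R$, with $N\le N_0$, such that every noncritical
$x\in Q$ admits a label $a\in\{1,\dots,N\}$ and an $\eta_0$-path from $x$
to a point $x'$, with decrease $D\ge1/(2K)$, for which
\begin{description}
\item[(i)] the number of moves is at most $C\sqrt{K\min\{D,1\}}\,\log K$;
\item[(ii)] $D\ge\min\{1,c|H_a(x)|\}$;
\item[(iii)] $H_b(x)-H_b(x')\ge D/2$ for all $b\le a$.
\end{description}
\end{teo}

\begin{pro}
The sets $\{q\in\mathring X^j \mid \|\pi_qe_{n+1}\|<s\}$ form a
semialgebraic family with parameters $P$, $Q$, $j$, and $s$. Let $W$ be
given by Theorem~\ref{arcs} for this family. Starting from $\eta_n=1/4$,
define the constants
\[
s_j=\frac{\eta_j}{4W}\quad(0\le j\le n),\qquad
\eta_{j-1}=\frac{s_j}{60n}\quad(1\le j\le n).
\]
Let $Y_j=\{q\in\mathring X^j \mid \|\pi_qe_{n+1}\|<s_j\}$, so that
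$Y_0=X^0$. List the nonempty pieces of $Y_0$, then those of $Y_1$, and so
on, as $Z_1,\dots,Z_N$. Their number is bounded by a constant.

Let $Z_a$ be a piece of $Y_j$. Along an arc in $Z_a$, the last coordinate
changes at rate at most $s_j$ per unit length. So two points $(y,z)$ and
$(y',z')$ of $Z_a$ satisfy
$|z-z'|\le(\eta_j/4)(\|y-y'\|+|z-z'|)$, and hence
$|z-z'|\le(\eta_j/2)\|y-y'\|$. It follows that $Z_a$ lies in the graph of
the $(\eta_j/2)$-Lipschitz function
\[
\phi_a(x)=\inf\{z+(\eta_j/2)\|x-y\| \mid (y,z)\in Z_a\}.
\]
Define $H_a=P-\phi_a$. Then
\begin{equation}\label{Hdist}
|H_a(x)|\le2\dist((x,P(x)),Z_a).
\end{equation}
An $\eta_j$-path with decrease $D$ has length at most $D/\eta_j$, so it
changes each $\phi_b$ with $b\le a$ by at most $D/2$. Thus (iii) holds for
every $\eta_j$-path whenever $Z_a$ is a piece of $Y_j$.

Let $x$ be noncritical and $q=(x,P(x))$. For $0\le j\le n$, let $q_j$ be a
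point of $X^j$ nearest to $q$ and $d_j=\|q-q_j\|$. Note that $d_n=0$. Put
$\theta=\min\{1/2,15n\eta_0/C_0\}$, and call $j$ a \emph{gap} if $j=0$ or
$d_j<\theta d_{j-1}$. At a gap we have $q_j\in\mathring X^j$.

Suppose first that $q_j\in Y_j$ at every gap. The first $j$ with $d_j=0$ is
a gap, so $q$ belongs to some $Z_a$ and $H_a(x)=0$. A basic move with the
label $a$ has all the required properties.

Otherwise, let $k\ge1$ be the first gap with $q_k\notin Y_k$, and let $j$
be the preceding gap. Then $q_j$ belongs to a piece $Z_a$ of $Y_j$. There
is no gap between $j$ and $k$, so (\ref{Hdist}) gives
\begin{equation}\label{scale}
d_{k-1}\ge\theta^nd_j\ge\theta^n|H_a(x)|/2.
\end{equation}
Since $q_k\notin Y_k$, some unit tangent vector $\xi$ at $q_k$ has
$\xi_{n+1}\ge s_k\ge60n\eta_j$. Also, $\dist(q_k,X^{k-1})\ge d_{k-1}/2$.
Theorem~\ref{field} gives a tangent field $V=(v,w)$ with $V(q_k)=\xi$ and
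Lipschitz constant $\Lambda=2C_0/d_{k-1}$. Since
\[
\|V(q)-\xi\|\le\Lambda d_k\le2C_0\theta\le30n\eta_0\le1,
\]
we have $\|V(q)\|\le2$ and $w(q)\ge30n\eta_j$. Let
$h=\min\{1,\eta_j^2/\Lambda\}$ and $c=\eta_0^2\theta^n/(8C_0)$. By
(\ref{scale}), $h\ge\min\{1,2c|H_a(x)|\}$. If $h\ge1/K$, use the
$\eta_j$-path of Theorem~\ref{volume}. If $h<1/K$, use a basic move, whose
decrease is at least $h/2\ge c|H_a(x)|$. In both cases (i)--(iii) hold
with the label $a$.
\end{pro}

\begin{teo}\label{short}
There is a constant $\sigma_*\ge2$ such that, under (\ref{hess}) alone,
every point of $Q$ is the start of a $(1/\sigma_*)$-path with at most
$\sigma_*\sqrt K\log K$ moves that ends at a critical point or has decrease
at least one.
\end{teo}

\begin{pro}
We first reduce to the case (\ref{grad}). If
$\max_Q|\partial_iP|>3\sqrt nK$, then, by (\ref{hess}), $\partial_iP$ has
constant sign and modulus greater than $2$ on $Q$. Take each such
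coordinate to its bound in the descent direction, which requires at most
$n$ $1$-moves. Substituting these values into $P$ gives a polynomial that
satisfies (\ref{hess}) and (\ref{grad}). Its $\eta_0$-moves never change
the substituted coordinates, and the critical points that they reach from
the current point are critical for $P$. So we may assume (\ref{grad}).

Concatenate paths given by Theorem~\ref{round}, which we call
\emph{rounds}, until the current point is critical or the total decrease is
at least one. This process is finite because each round decreases $P$ by at
least $1/(2K)$. The last round has at most $C\sqrt K\log K$ moves, and we
leave it aside. The decreases $D_t$ of the other rounds add up to less than
one. By (i), it suffices to prove that $\sum_t\sqrt{D_t}\le C$.

We show, by downward induction on $a$, that any run of consecutive rounds
with labels at least $a$ and total decrease $D$ satisfies
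\begin{equation}\label{roots}
\sum_t\sqrt{D_t}\le B_a\sqrt D,
\end{equation}
where $B_a$ depends only on $c$ and $N-a$. For $a=N+1$ the run is empty.

For $a\le N$, let $\beta_1,\dots,\beta_m$ be the values of $H_a$ at the
starts of the rounds labelled $a$. By (iii), $H_a$ decreases throughout the
run. By (ii) and (iii),
\[
|\beta_k|\le D/c \quad\mbox{and}\quad
\beta_{k+1}\le\beta_k-(c/2)|\beta_k|.
\]
So the positive terms shrink geometrically and the moduli of the negative
terms grow geometrically. Hence $\sum_k\sqrt{|\beta_k|}\le C\sqrt D$.

Split the run immediately before each round labelled $a$, and let
$D'_0,\dots,D'_m$ be the decreases of the parts. We have $D'_0,D'_m\le D$
and, by (iii), $D'_k\le2(\beta_k-\beta_{k+1})$ for $0<k<m$. Therefore
$\sum_k\sqrt{D'_k}\le C\sqrt D$. Each part consists of at most one round
labelled $a$ and a run with labels at least $a+1$. It contributes at most
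$(1+B_{a+1})\sqrt{D'_k}$ to the left-hand side of (\ref{roots}). Thus we
can take $B_a=C(1+B_{a+1})$. Since $N\le N_0$, the case $a=1$ completes
the proof.
\end{pro}

\section{High-order coordinate descent algorithm}\label{algorithm}

We return to problem (\ref{problem}). The algorithm works in
\emph{phases}. In each phase it rescales a cube of radius of order
$\eps^{1/p}$ and keeps a convex set $\mathcal M$ of candidate models. It
follows a short path for the central model as long as the true function
confirms the predicted decrease. A wrong prediction removes a fixed
fraction of the candidates. The parameter $\sigma$ estimates all the
unknown constants.

Let $\mathcal P$ be the space of polynomials of degree at most $p$ that
vanish at the origin. Its dimension is $\nu=\binom{n+p}{p}-1$.

\medskip\noindent
\textbf{Algorithm~\ref{algorithm}.1.} The data are $p\ge1$, $\alpha>0$,
$\eps\in(0,1]$, $x^0\in\Omega$, and $\ftarget<f(x^0)$. Set
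$x\leftarrow x^0$ and $\sigma\leftarrow2$.

\begin{description}
\item[Step 1.] If $f(x)\le\ftarget$, stop. Otherwise begin a phase with
$\bar x=x$,
\[
r=\frac1{2\sqrt n}\left(\frac{\eps}{8\sigma(\sigma+\alpha)}\right)^{1/p},
\qquad K=2+\frac{2\sigma r}{\eps},
\]
\[
Q=\{y\in[-1,1]^n \mid \bar x+ry\in\Omega\},\qquad
F(y)=\frac{2}{\eps r}\,[f(\bar x+ry)-f(\bar x)].
\]
Evaluate $\nabla F(0)$. Set $y\leftarrow0$ and
\[
\mathcal M\leftarrow\{R\in\mathcal P \mid
\|\nabla R(0)-\nabla F(0)\|\le1,\ \max\nolimits_Q\|\nabla^2R\|\le K\}.
\]

\item[Step 2.] Let $P$ be the centroid of $\mathcal M$. For the pair
$(P,Q)$, choose a $(1/\sigma)$-path from $y$, with at most
$\sigma\sqrt K\log K$ moves, that ends at a critical point or has decrease
at least one. If there is no such path, or if more than
$3\nu\log(12\sqrt n\,\sigma K)$ cuts have been made in this phase, set
$\sigma\leftarrow2\sigma$ and go to Step~1.

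\item[Step 3.] For each successive vertex $y'$ of the path, evaluate
$F(y')$ and test
\begin{equation}\label{ratio}
F(y)-F(y')\ge\tfrac12\,[P(y)-P(y')].
\end{equation}
If (\ref{ratio}) holds, set $y\leftarrow y'$ and $x\leftarrow\bar x+ry'$.
At the first failure, make the cut
\[
\mathcal M\leftarrow\{R\in\mathcal M \mid R(y)-R(y')\le P(y)-P(y')\}
\]
and go to Step~2.

\item[Step 4.] If $F(y)\le-1/(4\sigma)$, declare the phase successful and
go to Step~1. Otherwise evaluate $\nabla F(y)$, and stop if
$\|g_\Omega(x)\|_\infty\le\eps$.

\item[Step 5.] Choose $i$ such that
$\delta=\partial_iF(y)-\partial_iP(y)$ satisfies $|\delta|>1$. Make the cut
\[
\mathcal M\leftarrow\{R\in\mathcal M \mid
\delta\,[\partial_iR(y)-\partial_iP(y)]\ge0\}
\]
and go to Step~2.
\end{description}

\noindent
\textbf{Remark.} Step~2 requires no evaluation of $f$. Finding the path, or
deciding that there is none, is a semialgebraic feasibility problem in
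finitely many unknowns.

\medskip
We count a gradient as $n$ evaluations. Apart from $f(x^0)$, every
evaluation then concerns a single coordinate $i$. It is either
$\partial_if(x)$ or a value $f(x+te_i)$, where $x$ is the current point.
Given a sequence of blocks $\{I_k\}$, we perform that evaluation, and the
resulting update of $x$ if there is one, at the next iteration $k$ with
$i\in I_k$. In the intervening iterations, $x^{k+1}=x^k$. This defines a
sequence $\{x^k\}$ that satisfies (\ref{block}).

\begin{teo}\label{welldef}
Algorithm~\ref{algorithm}.1 is well defined and its iterates satisfy
(\ref{descent}). A successful phase decreases $f$ by at least
$\eps r/(8\sigma)$.
\end{teo}

\begin{pro}
The initial set $\mathcal M$ is compact and convex, and it contains a
neighborhood of the linear polynomial $\nabla F(0)^Ty$. Each cut intersects
it with a half-space whose boundary contains the centroid. So $\mathcal M$
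always has nonempty interior.

By (\ref{ratio}), an accepted move satisfies
\begin{equation}\label{friction}
F(y)-F(y')\ge\|y'-y\|/(2\sigma).
\end{equation}
In the original variables, this is
$f(x)-f(x')\ge\eps\|x'-x\|/(4\sigma)$. Since
$\alpha\|x'-x\|^p\le\alpha(2r)^p\le\eps/(8\sigma)$, we obtain
(\ref{descent}). The assertion on successful phases follows from the
definition of $F$.

It remains to show that the index of Step~5 exists. At that step the whole
path has been accepted and $F(y)>-1/(4\sigma)$. By (\ref{ratio}), the path
had decrease less than one, so $y$ is critical for $P$. Summing
(\ref{friction}) over the phase gives $\|y\|<1/2$.

Suppose that $|\partial_iF(y)-\partial_iP(y)|\le1$ for some $i$. If
$|\partial_iP(y)|\le1$, then
$|\partial_if(x)|=(\eps/2)|\partial_iF(y)|\le\eps$. Otherwise
$\partial_iP(y)$ and $\partial_if(x)$ have the same sign, and a step of
length $1/K$ from $y$ in the descent direction leaves $Q$. That step stays
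in $[-1,1]^n$. Hence $x_i$ is within $r/K\le\eps$ of the bound of $\Omega$
that lies in the descent direction. In both cases
$|[g_\Omega(x)]_i|\le\eps$. Since the algorithm did not stop at Step~4,
this cannot happen for all $i$.
\end{pro}

\begin{assump}\label{smooth}
The function $f$ is $p$ times continuously differentiable, and its
derivatives of orders $1$ and $p$ are $L$-Lipschitz on $\Omega$.
\end{assump}

\begin{teo}\label{sigma}
Under Assumption~\ref{smooth}, we always have
$\sigma\le2\max\{\sigma_*,L\}$.
\end{teo}

\begin{pro}
Consider a phase with $\sigma\ge\max\{\sigma_*,L\}$. We must show that
$\sigma$ is not doubled. The path of Step~2 exists by
Theorem~\ref{short}, so only the number of cuts needs to be bounded.

Let $P^*\in\mathcal P$ be the Taylor polynomial of order $p$ of $F$ at the
origin. By Taylor's theorem, we have on $Q$
\[
\|\nabla F-\nabla P^*\|\le\frac{2L}{\eps}(\sqrt n\,r)^p\le\frac1{4\sigma},
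\qquad
\|\nabla^2P^*\|\le\frac{2rL}{\eps}\left[1+(\sqrt n\,r)^{p-1}\right]\le K-1.
\]
Give $\mathcal P$ the norm $\max_Q\max\{\|\nabla R\|,\|\nabla^2R\|\}$, and
let $\mathcal B$ be the ball with center $P^*$ and radius $1/(4\sigma)$.
The initial set $\mathcal M$ contains $\mathcal B$. It is contained in the
concentric ball of radius $1+2\sqrt nK\le3\sqrt nK$.

No cut removes a point of $\mathcal B$. Indeed, every $R\in\mathcal B$
satisfies $\|\nabla R-\nabla F\|\le1/(2\sigma)<1$ on $Q$, which settles the
cuts of Step~5. If (\ref{ratio}) fails, then
\[
R(y)-R(y')\le F(y)-F(y')+\frac{\|y'-y\|}{2\sigma}<P(y)-P(y'),
\]
because the move is a $(1/\sigma)$-move for $P$. This settles the cuts of
Step~3.

By Gr\"unbaum's theorem \cite{grunbaum}, a half-space whose boundary
contains the centroid of a convex body retains at most the fraction $1-1/e$
of its volume. After $J$ cuts we therefore have
$(1-1/e)^J\ge(12\sqrt n\,\sigma K)^{-\nu}$. This gives
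$J\le3\nu\log(12\sqrt n\,\sigma K)$.
\end{pro}

\section{Complexity}\label{complexity}

We first bound the work needed to reach an $\eps$-stationary point or the
target value. As in \cite{aabmm}, the blocks only have to be essentially
cyclic.

\begin{assump}\label{cyclic}
There is an integer $\bar m$ such that any $\bar m$ consecutive blocks
cover $\{1,\dots,n\}$.
\end{assump}

\begin{teo}\label{upper}
Under Assumptions~\ref{smooth} and~\ref{cyclic},
Algorithm~\ref{algorithm}.1 generates iterates that satisfy (\ref{block})
and (\ref{descent}), and it stops at a point $x$ with $f(x)\le\ftarget$ or
$\|g_\Omega(x)\|_\infty\le\eps$. The number of evaluations of $f$ and of
its first partial derivatives is at most
\begin{equation}\label{bound}
C\left(\frac{f(x^0)-\ftarget}{\eps^{(3p+1)/(2p)}}
+\frac1{\eps^{(p-1)/(2p)}}\right)\log^2\frac2\eps,
\end{equation}
where $C$ depends only on $n$, $p$, $L$, and $\alpha$. The number of
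iterations is at most $\bar m$ times (\ref{bound}).
\end{teo}

\begin{pro}
In this proof, implied constants depend only on $n$, $p$, $L$, and
$\alpha$. By Theorem~\ref{sigma}, $\sigma=O(1)$. So, in every phase, $r$
has exact order $\eps^{1/p}$ and $K=O(\eps^{-(p-1)/p})$.

Only $O(1)$ phases end by doubling $\sigma$. By Theorem~\ref{welldef},
$f$ never increases, and a successful phase decreases it by at least a
fixed multiple of $\eps^{(p+1)/p}$. Every phase starts above the target
value. Hence the number of phases is
$O(1+(f(x^0)-\ftarget)\,\eps^{-(p+1)/p})$.

Within a phase, every return to Step~2 follows a cut, so Step~2 is executed
$O(\log K)$ times. Each execution leads to at most
$\sigma\sqrt K\log K+n$ evaluations. A phase therefore uses
$O(\sqrt K\log^2K)$ evaluations, and multiplying by the number of phases
gives (\ref{bound}). By Assumption~\ref{cyclic}, each evaluation takes at
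most $\bar m$ iterations.
\end{pro}

We now show that the exponent cannot be reduced. In the example, the
function decreases along the third variable, and periodic obstacles force
the second variable to travel back and forth. Long steps in the second
variable are possible only high above the floor of a narrow valley. The
stretches between the obstacles prevent that height from accumulating.

\begin{teo}\label{lower}
Let $n\ge3$, $p\ge1$, and $L,\alpha,\Delta>0$. There is $c>0$, depending
only on $p$, $L$, and $\alpha$, with the following property. For every
sufficiently small $\eps>0$ there are a box $\Omega$, a $C^\infty$ function
$f$ satisfying Assumption~\ref{smooth}, and $x^0\in\Omega$ with
$f(x^0)-\min_\Omega f\le\Delta$, such that every sequence that satisfies
(\ref{block}) and (\ref{descent}), with blocks that contain at most one of
the indices $1,2,3$, has
\[
f(x^k)>f(x^0)-\Delta \quad\mbox{and}\quad \|g_\Omega(x^k)\|_\infty>\eps
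\quad\mbox{for all } k\le c\,\Delta\,\eps^{-(3p+1)/(2p)}.
\]
\end{teo}

\begin{pro}
It suffices to treat $n=3$. For larger $n$, let $f$ ignore the other
variables; dropping them from a sequence preserves (\ref{descent}).

Fix a $20$-periodic $C^\infty$ function $\chi:\R\to[0,32]$ that equals $32$
on $[1,2]$ and vanishes on $[3,20]$. Let $B\ge1$ bound $|\chi'|$ and
$|\chi''|$, and put $c_0=1/(20B)$. Since $\chi\ge0$, we have
$(\chi')^2\le2B\chi$. For $K\ge1$ and an integer $N\ge2$, define on
$[-10N-6,6]\times[0,1]\times[0,10N]$ the functions
\begin{align*}
\rho(y)&=\sqrt K\,(y_1-y_2)+y_3,\\
G(y)&=\tfrac12\rho(y)^2+\chi(y_3)\,y_2+\chi(y_3-10)\,(1-y_2),\\
F(y)&=G(y)-y_3.
\end{align*}
Note that $G\ge0$ and $F(0)=G(0)=0$. For a number
$\lambda\le\min\{1,\alpha/10\}$ to be fixed, set
\[
r=\left(\frac{\eps}{c_0\lambda}\right)^{1/p},\quad K=r^{1-p},\quad
N=\left\lfloor\frac{\Delta}{10\lambda r^{p+1}}\right\rfloor,\quad
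f(x)=\lambda r^{p+1}F(x/r).
\]
For small $\eps$ we have $r\le1$ and $N\ge2$. Let $\Omega$ be the box above
scaled by $r$, and let $x^0=0$. Since $F\ge-10N$, we have $f\ge-\Delta$.

There is $C_p$, depending only on $p$, such that $\|\nabla^2F\|\le C_pK$
and $\|\nabla^{p+1}F\|\le C_p$ on the box. For the second inequality, note
that $\rho^2$ is quadratic and that $K=1$ if $p=1$. Hence both
$\|\nabla^2f\|$ and $\|\nabla^{p+1}f\|$ are at most $\lambda C_p$. We fix
$\lambda=\min\{1,\alpha/10,L/C_p\}$, so that Assumption~\ref{smooth} holds.
In the variables $y=x/r$, condition (\ref{descent}) implies that a step of
length $|s|$ decreases $F$ by at least $10|s|^{p+1}$.

Let $\Gamma$ be the $10$-periodic function with $\Gamma(t)=8-|t-4|$ on
$[-1,9]$. It is $1$-Lipschitz and takes values in $[3,8]$. We prove by
induction that all the iterates satisfy
\begin{equation}\label{invariant}
G(y)\le\Gamma(y_3).
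\end{equation}
This holds at the origin, and steps in $y_1$ or $y_2$ do not increase $G$.
Consider a step $y'=y+se_3$. Then
\begin{equation}\label{Gstep}
0\le G(y')\le G(y)+s-10|s|^{p+1}.
\end{equation}
Since $G(y)\le8$, this forces $|s|<1$. If $s\le0$, then
$G(y')\le\Gamma(y_3)-|s|\le\Gamma(y'_3)$. If $s>0$, the interval
$[y_3,y'_3]$ lies, modulo $10$, in $[-1,4]$ or in $[3,10]$. In the first
case $\Gamma(y'_3)=\Gamma(y_3)+s$, and (\ref{Gstep}) suffices. In the
second case $G=\rho^2/2$ at both points, so
\[
G(y')-G(y)=s\,(\rho(y)+s/2),
\]
and (\ref{Gstep}) gives $\rho(y)\le1$. If $G(y)\ge2$, it follows that
$\rho(y)\le-2$, and so $G(y')\le G(y)-s\le\Gamma(y'_3)$. If $G(y)<2$, then
$G(y')<3\le\Gamma(y'_3)$. This proves (\ref{invariant}). In particular,
all the iterates satisfy $|\rho|\le4$ and $-10N-4\le y_1\le5$.

Let $y$ be an iterate with $y_3\le10N-1$. Clearly $f(ry)>-\Delta$. Suppose
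that $ry$ is $\eps$-stationary. Then, for each $i$, either
$|\partial_iF(y)|\le c_0$ or $y_i$ is within $\eps/r\le c_0$ of its bound
in the descent direction. For $i=1$, this gives
$\sqrt K|\rho(y)|\le c_0$. For $i=3$, it gives $\partial_3F(y)\ge-c_0$, and
hence
\[
\chi'(y_3)\,y_2+\chi'(y_3-10)\,(1-y_2)\ge1-2c_0\ge1/2.
\]
At most one of the two terms is nonzero. If it is the first, then
$y_2\ge1/(2B)>c_0$, $\chi'(y_3)\ge1/2$, and $\chi(y_3-10)=0$. Thus
$\chi(y_3)\ge1/(8B)$ and
\[
\partial_2F(y)=-\sqrt K\rho(y)+\chi(y_3)\ge1/(8B)-c_0>c_0.
\]
This contradicts stationarity for $i=2$. If it is the second, we obtain in
the same way $1-y_2>c_0$ and $\partial_2F(y)<-c_0$, again a contradiction.

It remains to count the iterations needed to obtain $y_3>10N-1$. Steps in
$y_3$ are shorter than one, so the sequence must visit the slabs
$10j+1\le y_3\le10j+2$ for $j=0,\dots,N-1$, with first visits in this
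order. In such a slab, $G\le8$ forces $y_2\le1/4$ if $j$ is even and
$y_2\ge3/4$ if $j$ is odd. Since $|\rho|\le4$, a step in $y_2$ has length
at most $8/\sqrt K$. At least $(N-1)\sqrt K/16$ iterations are therefore
needed. This number is at least a fixed multiple of
$\Delta\,r^{-(p+1)}r^{-(p-1)/2}$, and so of $\Delta\,\eps^{-(3p+1)/(2p)}$.
\end{pro}

\section{Discussion}\label{discussion}

A quadratic example shows why the algorithm of \cite{aabmm} had to be
changed. Consider
\[
f(x)=\tfrac12(x_1-x_2)^2-2\eps(x_1+x_2)
\]
on $[0,1/\eps]^2$, with $x^0=0$, so that $f(x^0)-\min f=4$. The partial
derivatives add up to $-4\eps$. Hence an $\eps$-stationary point has
$\max\{x_1,x_2\}\ge1/\eps-\eps$. Exact coordinate minimization increases
this maximum by at most $2\eps$ per iteration, so it needs
$\Omega(\eps^{-2})$ iterations. For $p\ge2$ and small $\eps$, these steps
are admissible in \cite{aabmm}, because the Taylor model is exact and
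(\ref{descent}) holds.

Suppose instead that the smaller coordinate, say $x_1$, is replaced by
$2x_2-x_1+2\eps$. This decreases $f$ by only $\eps$ times the length of the
step, but it increases $|x_1-x_2|$ by $2\eps$ and so allows a longer step
next time. After $k$ such steps, the distance covered has order $\eps k^2$
rather than $\eps k$. Theorem~\ref{short} shows that this effect is
available for every polynomial on every box.

We add some comments on the scope of the results.

\begin{enumerate}
\item The bound $O(\eps^{-(p+1)})$ suggested in \cite{aabmm} that $p=1$ is
the best order in the worst case. For the class of methods defined by
(\ref{block}) and (\ref{descent}), Theorems~\ref{upper} and~\ref{lower}
show that every increase of $p$ lowers the optimal exponent. They also show
that the full-space exponent $(p+1)/p$ is out of reach for $p\ge2$ when
there are three or more disjoint blocks.

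\item Assumption~\ref{smooth} consists of the sufficient conditions given
in \cite{aabmm} for the use of Taylor models. That paper also allows other
models, such as $f$ itself, without high-order smoothness of $f$.
Theorem~\ref{upper} makes no claim in that situation.

\item The improvement concerns the dependence on $\eps$. The constant in
\cite{aabmm} is explicit and polynomial in $\bar m$. Ours depends on $n$
through Theorems~\ref{strat} and~\ref{arcs}, and we have no estimate for
it. It does not depend on the box or on the size of $\nabla f$.

\item As is usual in evaluation complexity, work on the models is not
counted. Here that work is substantial, since Step~2 involves a polynomial
in all the variables. Algorithm~\ref{algorithm}.1 serves to determine the
complexity of the class. It is not proposed as a practical code, and no
numerical experiments are reported.
\end{enumerate}

\section{Conclusions}\label{conclusions}

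In every fixed dimension $n\ge3$, descent along single coordinates with
sufficient decrease of order $p+1$ has worst-case complexity
$\eps^{-(3p+1)/(2p)}$, up to a factor $\log^2(1/\eps)$, on box-constrained
problems with Lipschitz derivatives of orders $1$ and $p$. For all $p\ge2$,
this improves on both $\eps^{-(p+1)}$ and $\eps^{-2}$.

Three questions remain open. The first is whether the logarithms can be
removed. The second is whether the paths of Theorem~\ref{short} can be
produced by a cheap rule, with constants polynomial in $n$. The third is
whether the exponent can be lowered for block structures that
Theorem~\ref{lower} does not cover, such as two blocks or overlapping
blocks.

\end{document}
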